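# Exact Variable Selection in Deep ReLU Neural Networks via LASSO Regularization: Local Minimizers and Gradient Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a LASSO penalty on the input layer of a ReLU network of any depth selects exactly the relevant variables from $O(\log p)$ samples, where $p$ is the input dimension. The regression function is arbitrary, the network need not be identifiable, and the weights of irrelevant variables are exactly zero. For Gaussian inputs, the only design requirement is the irrepresentable condition of the *linear* LASSO, and we show that it is necessary apart from its boundary case. The guarantee covers every local minimizer, in a neighborhood that may shrink with the sample size, whose objective is within a fixed tolerance of the optimum. We also prove that proximal gradient training from zero input weights never activates an irrelevant variable, in any architecture. As a consequence, a two-layer network with a smooth activation finds the variables of every merged-staircase function from $O(\log p)$ samples.

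## I. Introduction

Suppose that a response $y$ depends on an input $x\in\mathbb R^p$ only through a small unknown set $S$ of coordinates, and that we observe $n\ll p$ independent copies of $(x,y)$. For linear regression with Gaussian inputs, the LASSO [2] is well understood. Its nonzero coefficients are exactly those in $S$ once $n$ is a large multiple of $\log p$, provided that the design satisfies the irrepresentable condition, and it can fail otherwise [3], [4]. The proofs rest on convexity and on a unique true parameter. Neural networks have neither. Nevertheless, simulations show that penalizing their input layer often recovers $S$ [1], [5].

Li, Wang and Ding [1] gave a theoretical explanation for two-layer ReLU networks. They assume standard Gaussian inputs and a data-generating network with $r$ incoherent neurons, where $r$ is known. They show that the global solution of a LASSO-type program estimates the weights when $n\gtrsim s^3r^{13}\log^4p$, where $s$ counts the nonzero weights. The set $S$ is then obtained by thresholding. They leave wide networks and deep networks as open problems.

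Other work on selection with networks also needs strong conditions. Feng and Simon [6] show that irrelevant weights are small. Dinh and Ho [7] prove selection consistency of an adaptive group LASSO for well-specified analytic networks with fixed $p$. Tan, Liu and Lin [8] treat global minimizers in high dimension, under a hypothesis that the estimator's own irrelevant weights are bounded below whenever they are nonzero. Guarantees for procedures other than the LASSO assume a nondegenerate expected Hessian [9] or a restricted Hessian condition [10].

Beyond global minimizers, the closest result is due to Tsikouras et al. [12], following [11]. They use Stein's identity to show that second-order stationary points of a smooth, ridge-penalized *population* risk ignore irrelevant directions of an isotropic Gaussian input. For kernel methods, Ruan, Liu and Jordan [13] show that projected gradient descent excludes noise variables and finds hierarchical signals.

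We study two questions. First, does the LASSO penalty alone remove every irrelevant variable and keep every relevant one, whatever the depth and the regression function? Second, does this remain true for networks that are only locally optimal, or that come from gradient training? Our answers are as follows.

- Exact selection holds with $n=O(\log p)$ under the linear irrepresentable condition, at all near-optimal local minimizers in the sense of Definition 1 (Theorem 1).
- False selections are excluded at all such local minimizers of bounded norm, however poorly they fit (Theorem 2).
- If the irrepresentable condition is strictly violated, selection can fail at every depth and width (Theorem 3).
- Proximal gradient training follows exactly the trajectory it would follow if $S$ were known (Theorem 4). This yields exact selection in time $O(np)$ for every staircase function (Theorem 5).

Section II states the results and Section III concludes. The paper is theoretical, and all proofs are in the Appendix.

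## II. Main result

### A. Notation

For a matrix $W$, let $\|W\|_1$ and $\|W\|_{\max}$ be the sum and the maximum of the absolute values of its entries. Let $W_{k\cdot}$ be its $k$-th row, $W_S$ the rows indexed by $S$, and $\mathcal S(W)=\{k:W_{k\cdot}\ne0\}$. We write $P$ and $P_n$ for the population and sample means, and $\|h\|$ and $\|h\|_n$ for the corresponding $L_2$ norms.

A random variable $Z$ is called *standard* if $\mathbb Ee^{Z^2/4}\le2$. This implies $\|Z\|\le2$. Centered Gaussians of variance at most one are standard, and so are variables bounded by one. The letter $C$ denotes a universal constant that may change between occurrences. Throughout, $\delta\in(0,1/2)$.

### B. Formulation

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(x,y)$, and let $S$ have size $s$, with $1\le s<p$.

**Assumption 1.**

(a) The coordinates of $x_S$ are standard, and so is $y/K$ for some $K>0$.

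(b) $x_{S^c}=Ax_S+\xi$, where $\xi$ is centered Gaussian, has coordinate variances at most one, and is independent of $(x_S,y)$.

(c) $\max_k\|A_{k\cdot}\|_1\le1-\eta$ for some $\eta\in(0,1]$.

**Remark 1 (Discussion of Assumption 1).** Suppose that $x\sim\mathcal N(0,\Sigma)$ with unit variances and that $y$ is conditionally independent of $x$ given $x_S$. Then (b) holds with $A=\Sigma_{S^cS}\Sigma_{SS}^{-1}$, and (c) is the irrepresentable condition of [4]. The design of [1] has $A=0$. The noise need not be additive or small.

The regression function $f^\star=\mathbb E[y\mid x]$ depends only on $x_S$. The strength of its weakest variable is
$$
\gamma=\min_{k\in S}\big\|f^\star-\mathbb E[f^\star\mid x_{S\setminus\{k\}}]\big\|.
$$

We fit a sum of $r$ branches, each with $L$ hidden layers of width $m$:
$$
f_\theta(x)=b_0+\sum_{j=1}^r g_j(W_j^\top x+b_j),\qquad W=[W_1,\dots,W_r]\in\mathbb R^{p\times rm}.
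$$
Each $g_j:\mathbb R^m\to\mathbb R$ has its own parameters and is of the form
$$
g(u)=a^\top h_L,\qquad h_1=\mathrm{relu}(u),\qquad h_l=\mathrm{relu}(B_lh_{l-1}+c_l).
$$
The case $r=1$ is a fully connected deep network. The case $L=m=1$ is a two-layer network with $r$ neurons.

We require the outgoing weights of each hidden neuron to have $\ell_1$ norm at most one. That is, $\|a\|_\infty\le1$ and every column of $B_l$ has $\ell_1$ norm at most one. Biases are unrestricted. By homogeneity, every network can be rescaled to this form. This extends the normalization $a_j=\pm1$ of [1], and the smallest $\|W\|_1$ over such rescalings is the path norm (compare [15]). Every such $g$ satisfies
$$
|g(u)-g(u')|\le\|u-u'\|_1. \tag{1}
$$
The LASSO objective is
$$
F(\theta)=\frac1n\sum_{i=1}^n\big(y_i-f_\theta(x_i)\big)^2+\lambda\|W\|_1. \tag{2}
$$

**Definition 1.** Let $\rho\in(0,1]$ and $b=(b_1,\dots,b_r)$. We call $\theta$ a *$\rho$-local minimizer* if $F(\theta)\le F(\theta')$ for every $\theta'$ that has the same maps $g_j$, an arbitrary intercept $b_0'$, and
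$$
\|W'-W\|_1+\|b'-b\|_1\le\rho\|W\|_1 .
$$

Global minimizers qualify for every $\rho$. No optimality is required of the upper layers.

### C. Main result

**Assumption 2.** We have $\gamma>0$, and some network $\theta^\circ$ of the fitted architecture satisfies $\|f_{\theta^\circ}-f^\star\|\le\gamma/4$ and $\|W^\circ\|_1\le R$, where $R\ge K$.

Put $N=ms+Lm^2$, which is the order of the size of one branch with $s$ inputs. Define
$$
d=NL\log(2N)+m\log\frac p\delta,\qquad d_0=L\log(2Ln)+\log\frac p\delta .
$$
Neither quantity depends on $r$, and $d_0$ does not depend on $m$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\rho\in(0,1]$, $\lambda=\gamma^2/(16R)$ and $\Gamma=R^2/(\eta\rho^2\gamma^2)$. Let $\widehat\Theta$ be the set of $\rho$-local minimizers with $F(\theta)\le\inf F+\gamma^2/16$.*

*(i) If*
$$
n\ge C\,\Gamma^2\log^6(2+\Gamma)\,d, \tag{3}
$$
*then with probability at least $1-\delta$, every $\theta\in\widehat\Theta$ satisfies*
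$$
\mathcal S(W)=S\qquad\text{and}\qquad\|f_\theta-f^\star\|\le\gamma/2 .
$$

*(ii) If (3) holds with $(\Gamma,d)$ replaced by $(\Gamma R/\gamma,d_0)$, then with probability at least $1-\delta$, every $\theta\in\widehat\Theta$ satisfies $\{k:\|W_{k\cdot}\|_1>\gamma/10\}=S$.*

**Remark 2 (Interpretation of Theorem 1).** Part (i) gives exact zeros without thresholding. The order $\log p$ is necessary already for noisy linear models. For two-layer networks, $d\asymp s\log(2s)+\log(p/\delta)$, and the number of fitted neurons is arbitrary. Part (ii) covers fully connected deep networks of arbitrary width, at the price of a threshold. Since $R$ is only an upper bound, every sufficiently small $\lambda$ is covered. Unlike [1], we do not allow adversarial noise, and we do not estimate true weights, since none need exist.

**Corollary 1 (Every regression function).** *Fix $L,m,\eta,\rho,\delta$ and a law of $(x_S,y)$ with $\gamma>0$, and suppose that Assumption 1 holds. There are $r_0$ and $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is $C_\lambda$ such that the conclusion of Theorem 1(i) holds for all $r\ge r_0$, all $p$, and all $n\ge C_\lambda\log p$.*

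**Corollary 2 (Oracle equivalence).** *On the event in Theorem 1(i), the global minimizers of (2) are exactly the global minimizers of (2) subject to $W_{S^c}=0$.*

### D. Elaboration on the main result

The core of Theorem 1 is a statement about the landscape of $F$. It requires neither Assumption 2 nor a good fit. For $n\ge d$, write
$$
\varepsilon(d)=\sqrt{d/n}\,\log^3(en/d).
$$

**Theorem 2.** *Under Assumption 1, each of the following statements holds with probability at least $1-\delta$, simultaneously for all $\lambda>0$, all $\rho\in(0,1]$ and all $\rho$-local minimizers.*

*(i) If $n\ge d$, then*
$$
\lambda\ge\frac{C(K+\|W\|_1)\,\varepsilon(d)}{\eta\rho^2}\quad\Longrightarrow\quad W_{S^c}=0 .
$$

*(ii) If $n\ge d_0$, then*
$$
\|W_{S^c}\|_1\le\frac{C(K+\|W\|_1)^2\,\varepsilon(d_0)}{\eta\rho^2\lambda}.
$$

Thus $\lambda$ may depend on the data. For fixed $\lambda$ and bounded $\|W\|_1$, the radius $\rho$ may shrink like $(d/n)^{1/4}$, up to logarithmic factors.

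**Remark 3 (Sketch proof of Theorem 2).** Let $V=W_{S^c}$ and $v=\|V\|_1$. The irrelevant variables contribute $V^\top Ax_S+V^\top\xi$ to the first layer. We shrink $V$ by the factor $\sqrt{1-t^2}$ and transfer the lost part of the first term to the rows in $S$. By Assumption 1(c), this lowers $\|W\|_1$ by at least $\eta t^2v/2$.

We replace the lost part of the second term by a bias $tV^\top\zeta$, where $\zeta$ is a single independent copy of $\xi$. Averaged over $\zeta$, the population risk is unchanged, whatever the upper layers compute. This is a finite, derivative-free counterpart of the Stein argument in [12].

The remaining difficulty is the sampling error. An ordinary uniform bound shows only that $v$ is small. To obtain $v=0$, we need an error proportional to $v$ at every scale, although ReLU derivatives are discontinuous. Lemma 1 provides this by controlling all difference quotients of the network at once.

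The next result shows that depth and width cannot remove the design condition.

**Theorem 3 (Necessity).** *Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Suppose that $A=\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has a row with $\|A_{k\cdot}\|_1>1$. There are $\beta\in\{\pm1\}^s$ and constants $C_\Sigma,\lambda_\Sigma>0$, depending only on the covariance of $(x_S,x_k)$, such that the following holds for $y=\beta^\top x_S$, any $L,m,r$, and $n\ge d_0$. With probability at least $1-\delta$, for every $\lambda\in[C_\Sigma\varepsilon(d_0),\lambda_\Sigma]$, every global minimizer of (2) selects a variable outside $S$.*

### E. Variable selection by gradient training

We now allow any model that sees $x$ only through $W^\top x$, with $W\in\mathbb R^{p\times q}$, and any loss. Backpropagation computes the gradient in $W$ at step $t$ as $G_t=P_n[x\psi_t^\top]$. Here $\psi_t\in\mathbb R^q$ is the derivative of the loss with respect to $W^\top x$, under any fixed convention at kinks. Put $\sigma_t=\max_j\|\psi_{t,j}\|_n$. For the networks of Section II-B, $\sigma_t$ is at most twice the root mean squared training error.

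Let $\mathrm{soft}(u,\tau)=\mathrm{sign}(u)(|u|-\tau)_+$. With all operations taken entrywise, consider
$$
W^{(0)}=0,\qquad W^{(t+1)}=\mathrm{soft}\big(W^{(t)}-\alpha_t\circ G_t,\ \lambda_t\alpha_t\big), \tag{4}
$$
where $\lambda_t=\max\{\lambda,(1-\eta/2)\|G_t\|_{\max}\}$. When $A=0$, one may instead take $\lambda_t=\lambda$. The step sizes $\alpha_t\ge0$ are independent of the data.

The other parameters may be updated by any rule based on the responses, the past and current values of $W^\top x_i$, and independent randomness. Gradient descent and Adam are examples. The *oracle run* is the same algorithm, with the same randomness, after the variables outside $S$ are deleted.

**Assumption 1′.** Assumption 1 holds, except that $\xi$ need not be Gaussian and only satisfies $\mathbb Ee^{u\xi_k}\le e^{u^2/2}$ for all $u$ and $k$.

**Theorem 4.** *Under Assumption 1′, fix $T\ge1$. With probability at least $1-\delta$, the following holds for every $t\le T$. If, in either of the two runs,*
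$$
\lambda\ge\frac{2\sigma_{t'}}{\eta}\sqrt{\frac{2\log(2pqT/\delta)}{n}}\qquad\text{for all }t'<t, \tag{5}
$$
*then the two runs coincide up to time $t$. In particular, no variable outside $S$ is active up to that time.*

Width and training time enter (5) only through a logarithm. To show that training also finds all of $S$, we need a condition on the signal. We call the law of $(x_S,y)$ a *staircase* if the variables in $S$ can be labeled $1,\dots,s$ so that
$$
\chi_i:=\mathbb E[\,y\,x_i\mid x_1,\dots,x_{i-1}]\ \text{ is not almost surely zero},\qquad i=1,\dots,s. \tag{6}
$$
Here subscripts denote coordinates. An example is $y=x_1+x_1x_2+x_1x_2x_3$ with independent centered inputs, where only $x_1$ is correlated with $y$. For uniform inputs on $\{\pm1\}^s$, condition (6) is the merged-staircase property of Abbe, Boix-Adserà and Misiakiewicz [14].

**Theorem 5.** *Suppose that Assumption 1′ holds with $A=0$, and that (6) holds. Consider the network $\sum_{j\le r}a_j\,\mathrm{gelu}(w_j^\top x+b_j)$ with squared loss, where $\mathrm{gelu}(u)=u\Phi(u)$ and $\Phi$ is the standard normal distribution function.*

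*Initialize $a_j,b_j$ independently from $\mathcal N(0,1)$. Update them by gradient steps, and simultaneously update $W$ by (4) with $\lambda_t=\lambda$. At each step, give each parameter an independent step size, uniform on $(0,\bar\alpha)$.*

*There are $\lambda_0,C_0>0$, depending only on $r,\bar\alpha,\delta$ and the law of $(x_S,y)$, such that for $0<\lambda\le\lambda_0$ and $n\ge C_0\lambda^{-2}\log p$,*
$$
\mathcal S(W^{(s)})=S\qquad\text{with probability at least }1-\delta .
$$
*If $x_S$ is uniform on $\{\pm1\}^s$ and $r=2^s$, then on the same event the hidden features form a basis of all functions of $x_S$.*

**Remark 4.** The running time is $O(nprs)$. On the hypercube, a least-squares refit of the output layer returns the sample mean of $y$ at each observed value of $x_S$. It therefore learns $f^\star$ to any fixed accuracy from $O(\log p)$ samples. The guarantee in [14] for SGD without the LASSO uses $O(p)$ samples and excludes a null set of degenerate staircases. Here the penalty reduces the sample size and the random step sizes remove the exceptions. The constants in Theorem 5 are not explicit.

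## III. Concluding Remarks

The condition that governs variable selection by the linear LASSO also governs it for deep ReLU networks and arbitrary regression functions. Convexity and identifiability are not needed.

Three questions remain. First, exact zeros in Theorem 1 require $n$ to exceed the size of one branch on $s$ inputs, and we do not know whether this is necessary. Second, Theorem 2 does not cover local minima with arbitrarily small basins. Third, we have not optimized the dependence on $R/\gamma$.

## Appendix A. Analysis: proofs of Theorems 1 and 2

Let $z=(x_S,\xi,1)\in\mathbb R^{p+1}$. Let $\mathcal Z$ consist of the coordinates of $z$ together with $y/K$ and $f^\star/K$. These $p+3$ variables are standard, the last by Jensen's inequality.

Let $\mathcal H$ consist of $\mathcal Z$ and all difference quotients
$$
h=\frac{g(U^\top x_S+b+t\Delta^\top z)-g(U^\top x_S+b)}{t}. \tag{7}
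$$
Here $g$ is any normalized branch map, $U\in\mathbb R^{s\times m}$, $b\in\mathbb R^m$, $t>0$, and $\Delta\in\mathbb R^{(p+1)\times m}$ has $\|\Delta\|_1\le1$. Define $\mathcal H_0$ in the same way with $U=0$. Let $\mathcal G\supseteq\mathcal G_0$ be the absolutely convex hulls of $\mathcal H$ and $\mathcal H_0$.

By (1), each $h\in\mathcal G$ satisfies
$$
|h|\le\sum_{Z\in\mathcal Z}\pi_Z|Z|\qquad\text{for some }\pi_Z\ge0\text{ with }\sum_Z\pi_Z\le1. \tag{8}
$$
In particular, $\|h\|\le2$. Since $W^\top x=(W_S+A^\top W_{S^c})^\top x_S+W_{S^c}^\top\xi$, summing over branches gives
$$
f_\theta-f_\theta(0)\in2\|W\|_1\,\mathcal G_0 . \tag{9}
$$

**Lemma 1.** *Suppose that Assumption 1(a),(b) holds and $n\ge d$. Put $u=\sqrt{d/n}$ and $\ell=\log(en/d)$. With probability at least $1-\delta$,*
$$
\sup_{h,h'\in\mathcal G}|(P_n-P)(hh')|\le Cu\ell^{3/2}.
$$
*The same holds with $(\mathcal G,d)$ replaced by $(\mathcal G_0,d_0)$.*

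We work on the event of Lemma 1. We use $(\mathcal G,d)$ for parts (i) and $(\mathcal G_0,d_0)$ for parts (ii), with $u$ and $\ell$ defined accordingly. Since $u\ell^{3/2}\le C$, we have $\|h\|_n\le C$ for all $h\in\mathcal G_0$.

Let $\theta$ be a $\rho$-local minimizer and put $Q=K+\|W\|_1$. Optimality of the intercept gives $P_n(y-f_\theta)=0$. By (9), this implies $|f_\theta(0)|\le CQ$. Hence
$$
y-f_\theta\in CQ\,\mathcal G_0,\qquad f^\star-f_\theta\in CQ\,\mathcal G_0. \tag{10}
$$

### Proof of Theorem 2

Let $V=W_{S^c}$ and $v=\|V\|_1$, and assume $v>0$. Put
$$
U=W_S+A^\top V,\qquad M=2\sqrt\ell,\qquad t=\frac{\rho}{2M},\qquad\kappa=\sqrt{1-t^2}.
$$
For $\zeta\in\mathbb R^{p-s}$, define $\theta_\zeta$ by
$$
W'_{S^c}=\kappa V,\qquad W'_S=W_S+(1-\kappa)A^\top V,\qquad b'=b+tV^\top\zeta,
$$
leaving the other parameters unchanged. The first-layer inputs of $\theta$ and $\theta_\zeta$ are, respectively,
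$$
U^\top x_S+b+V^\top\xi\qquad\text{and}\qquad U^\top x_S+b+V^\top(\kappa\xi+t\zeta). \tag{11}
$$

*The penalty decreases.* We have $\|A^\top V\|_1\le(1-\eta)v$ and $t^2/2\le1-\kappa\le t^2$. Therefore
$$
\|W'\|_1\le\|W\|_1-\frac{\eta\rho^2v}{32\ell},\qquad\|W'-W\|_1\le2t^2v\le\frac{\rho v}{8}. \tag{12}
$$

*The population risk barely increases.* Define
$$
J(\zeta)=\|y-f_{\theta_\zeta}\|^2-\|y-f_\theta\|^2,\qquad Z=\|V^\top\zeta\|_1/v .
$$
Let $f_0$ be the network with first-layer input $U^\top x_S+b$ and the same remaining parameters. By (11) and (7), we have $f_\theta-f_0\in v\mathcal G$ and $f_{\theta_\zeta}-f_0\in(\kappa+tZ)v\mathcal G$. Thus
$$
f_{\theta_\zeta}-f_\theta\in(2+tZ)\,v\,\mathcal G. \tag{13}
$$
Together with (10), this gives
$$
J(\zeta)\ge-2\|y-f_\theta\|\,\|f_{\theta_\zeta}-f_\theta\|\ge-CQv(1+Z).
$$

Now keep $\theta$ fixed and draw $\zeta$ as an independent copy of $\xi$. The triple $(x_S,y,\kappa\xi+t\zeta)$ has the same law as $(x_S,y,\xi)$, so (11) gives $\mathbb E_\zeta J(\zeta)=0$.

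The variable $Z$ is at most a convex combination of the $|\zeta_k|$, so it is standard. Hence $\mathbb P(Z>M)\le2e^{-\ell}\le\frac34u^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\zeta[J\,\mathbf 1\{Z\le M\}]=-\mathbb E_\zeta[J\,\mathbf 1\{Z>M\}]\le CQvu .
$$
Since $\mathbb P(Z\le M)\ge1/4$, some $\zeta$ satisfies both $Z\le M$ and $J(\zeta)\le CQvu$. Fix such a $\zeta$.

*Comparison.* We have $\|b'-b\|_1\le tMv=\rho v/2$. By (12), $\theta_\zeta$ lies in the neighborhood of Definition 1. Hence $F(\theta)\le F(\theta_\zeta)$, which yields
$$
\frac{\lambda\eta\rho^2v}{32\ell}\le CQvu+(P_n-P)\Big[(f_\theta-f_{\theta_\zeta})\big(2(y-f_\theta)+f_\theta-f_{\theta_\zeta}\big)\Big]. \tag{14}
$$

For (i), the first factor in the bracket lies in $3v\mathcal G$ by (13). The second lies in $CQ\mathcal G$ by (10). Lemma 1 bounds the last term of (14) by $CQvu\ell^{3/2}$. Dividing by $v$ gives $\lambda\le CQ\varepsilon(d)/(\eta\rho^2)$. This contradicts the hypothesis when its constant is large enough, so $v=0$.

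For (ii), we have $|f_{\theta_\zeta}(0)-f_\theta(0)|\le v/2$ by (1). Then (9) and (10) place both factors in $CQ\mathcal G_0$. The right side of (14) is at most $CQ^2u\ell^{3/2}$, which gives the claim. ∎

### Proof of Theorem 1

Write $\varepsilon$ for $\varepsilon(d)$ in (i) and for $\varepsilon(d_0)$ in (ii). Note that $\gamma\le\|f^\star\|\le2R$. The sample-size conditions give $\varepsilon\le c/\Gamma$ in (i) and $\varepsilon\le c\gamma/(R\Gamma)$ in (ii). Here $c$ can be made arbitrarily small by enlarging the constant in (3). In both cases, $R^2\varepsilon\le2c\gamma^2$.

*Norm and fit.* The noise $y-f^\star$ lies in $2K\mathcal G_0$ and is orthogonal to every square-integrable function of $x$. Suppose that $f^\star-f_{\theta'}\in D\mathcal G_0$ for some network $\theta'$ and some $D>0$. Lemma 1 gives
$$
\Big|\|y-f_{\theta'}\|_n^2-\|y-f^\star\|_n^2-\|f^\star-f_{\theta'}\|_n^2\Big|\le CKD\varepsilon,
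$$
$$
\Big|\|f^\star-f_{\theta'}\|_n^2-\|f^\star-f_{\theta'}\|^2\Big|\le CD^2\varepsilon .
$$
For $\theta^\circ$, (9) gives $|f_{\theta^\circ}(0)|\le\|f_{\theta^\circ}\|+4R\le CR$, so we may take $D=CR$. Consequently,
$$
F(\theta^\circ)\le\|y-f^\star\|_n^2+\gamma^2/8+CR^2\varepsilon .
$$
For $\theta\in\widehat\Theta$ with $w=\|W\|_1$, (10) allows $D=C(R+w)$. Comparing with $\theta^\circ$ and taking $c$ small, we get
$$
\|f^\star-f_\theta\|_n^2+\lambda w\le\frac{3\gamma^2}{16}+CR(R+w)\varepsilon\le\frac{13\gamma^2}{64}+\frac{\lambda w}{4}.
$$
It follows that $w\le5R$ and $\|f^\star-f_\theta\|^2\le13\gamma^2/64+CR^2\varepsilon\le\gamma^2/4$.

*Irrelevant variables.* Let $v=\|W_{S^c}\|_1$. Since $K+w\le6R$, Theorem 2 gives $v=0$ in case (i) and $v\le\gamma/16$ in case (ii), for small $c$.

*Relevant variables.* Fix $k\in S$. Let $\tilde f$ be $f_\theta$ with $x_k$ and $x_{S^c}$ set to zero. This is a function of $x_{S\setminus\{k\}}$. The definition of $\gamma$ and (1) give
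$$
\gamma\le\|f^\star-\tilde f\|\le\gamma/2+2\|W_{k\cdot}\|_1+4v .
$$
Thus $\|W_{k\cdot}\|_1\ge\gamma/8$, which proves both parts. ∎

### Proofs of the corollaries

Finite two-layer networks with a bounded nonconstant activation are dense in $L_2$ of any probability measure on $\mathbb R^s$ [17, Theorem 1]. Apply this to the activation $\mathrm{relu}(u+1)-\mathrm{relu}(u)$. Each branch can compute a single ReLU neuron, so Assumption 2 holds for all large $r$ and $R$, independently of $p$. This proves Corollary 1.

For Corollary 2, we first check that the minimum of $F$ is attained. On a sublevel set, $W$ is bounded, and the upper weights are bounded by the normalization. Proceeding layer by layer, we may clip each bias to a bounded interval outside which its neuron is always on or always off on the sample. The resulting constant is absorbed in the next layer, so $F$ is unchanged. The intercept is then bounded as well, and compactness applies. All global minimizers have $W_{S^c}=0$ by Theorem 1. The two problems therefore have the same value and the same minimizers. ∎

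## Appendix B. Proof of Lemma 1

By bilinearity, it suffices to treat $\mathcal H$ and $\mathcal H_0$. Put $M=2\sqrt\ell$. Let $\bar h$ denote $h$ clipped to $[-M,M]$, and let $\bar{\mathcal H}$ and $\bar{\mathcal H}_0$ be the clipped classes. With independent random signs $\epsilon_i$, define
$$
\mathrm{Rad}(\mathcal F)=\mathbb E_\epsilon\sup_{h\in\mathcal F}\Big|\frac1n\sum_i\epsilon_ih_i\Big|,
$$
where $h_i$ is the value of $h$ at observation $i$. Facts (F1)–(F4) are stated in Appendix E.

**Step 1: clipping.** For $Z\in\mathcal Z$, let $Y=(|Z|-M)_+$. On the event $|Z|>M$, we have $Y^2\le Z^2-M^2$. Hence
$$
\mathbb Ee^{Y^2/4}\le1+2e^{-\ell}\le e^{u^2}.
$$
This gives $\|Y\|\le2u$ and $\mathbb P(n\|Y\|_n^2/4\ge d+a)\le e^{-a}$ for $a>0$. A union bound shows that, with probability at least $1-\delta/2$, $\|Y\|_n\le Cu$ for all $Z\in\mathcal Z$.

By (8) and convexity, $|h-\bar h|\le\sum_Z\pi_Z(|Z|-M)_+$. So $h-\bar h$ has norm at most $Cu$ under both $P$ and $P_n$. Replacing $hh'$ by $\bar h\bar h'$ therefore changes $(P_n-P)(hh')$ by at most $CMu$. The same argument applies with $d_0$ in place of $d$.

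Let $\Lambda=\max_{Z\in\mathcal Z}\|Z\|_n\ge1$. Jensen's inequality gives $\exp(n\mathbb E\Lambda^2/4)\le(p+3)2^n$, so $\mathbb E\Lambda\le C$. In the next two steps the sample is fixed.

**Step 2: $\mathrm{Rad}(\bar{\mathcal H})\le C\Lambda u\ell$.** Let $0<\tau\le\Lambda$ and $k=\lceil m\Lambda^2/\tau^2\rceil$. We first approximate $\Delta$ by Maurey's sampling argument.

Draw $k$ independent matrices. Each equals $\mathrm{sign}(\Delta_{ab})e_ae_b^\top$ with probability $|\Delta_{ab}|$, and zero with the remaining probability. Their average $\Delta'$ has mean $\Delta$, and
$$
\mathbb E\,P_n\|(\Delta-\Delta')^\top z\|_1^2\le m\,\mathbb E\,P_n\|(\Delta-\Delta')^\top z\|_2^2\le\frac{m\Lambda^2}{k}\le\tau^2 .
$$
By (1), some such $\Delta'$ changes the function (7) by at most $\tau$ in $\|\cdot\|_n$, *for every* $t,U,b$ and $g$. There are at most $(2(p+1)m+1)^k$ possible values of $\Delta'$.

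Now fix $\Delta'$ and regard $(x_S,\Delta'^\top z)\in\mathbb R^{s+m}$ as the input. Every clipped function (7) is computed by one ReLU architecture with at most $CN$ parameters and $L+2$ layers. It consists of two copies of the branch, two units for the clipping, and a linear output. The factors $t$ and $1/t$ are absorbed into its weights. By (F1), which does not depend on the size of the weights, the pseudo-dimension is at most $CNL\log(2N)$.

Apply (F2) for each $\Delta'$ and add the $p+3$ clipped elements of $\mathcal Z$. The covering numbers of $\bar{\mathcal H}$ in $\|\cdot\|_n$ then satisfy
$$
\log\mathcal N(2\tau)\le Cd\,(\ell+\Lambda^2/\tau^2).
$$
All functions in the class have $\|\bar h\|_n\le\Lambda$ by (8). Fact (F3) with $\tau_0=u\Lambda$ proves the claim.

**Step 3: $\mathrm{Rad}(\bar{\mathcal H}_0)\le C\Lambda\sqrt{d_0/n}$.** We adapt the peeling method of [16] to unrestricted biases. Put $\varphi_c(v)=\mathrm{relu}(v+c)-\mathrm{relu}(c)$. This function is 1-Lipschitz in each of $v$ and $c$, and it vanishes at $v=0$.

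Let $\mathcal F_0$ be the absolutely convex hull of $\mathcal Z$. Let $\mathcal F_l$ be that of $\{\varphi_c\circ h:c\in\mathbb R,\ h\in\mathcal F_{l-1}\}$.

Consider (7) with $U=0$. We claim that the difference quotient of the output of neuron $j$ in layer $l$ lies in $\omega_{lj}\mathcal F_l$, where $\omega_{lj}\ge0$ and $\sum_j\omega_{lj}\le1$. This follows by induction from the identity $\varphi_c(\omega v)=\omega\varphi_{c/\omega}(v)$ for $\omega>0$ and from the column normalization of the matrices $B_l$. Also, $\mathcal F_0\subseteq\mathcal F_L$ on the sample, as one sees by taking $c$ large. Hence $\mathcal H_0\subseteq\mathcal F_L$ on the sample.

All these functions are bounded by $\Lambda\sqrt n$ on the sample, so we may assume $|c|\le\Lambda\sqrt n$. Round $c$ to a uniform grid of $2Ln+1$ points in this interval. Over $L$ layers, this changes each value by at most $\Lambda/\sqrt n$. Call the rounded classes $\mathcal F'_l$, and put $X_l=\sup_{h\in\mathcal F'_l}|\sum_i\epsilon_ih_i|$.

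Summing over the two signs and the grid points, and applying (F4), we obtain for $\mu>0$
$$
\mathbb E_\epsilon e^{\mu X_l}\le2(2Ln+1)\,\mathbb E_\epsilon e^{\mu X_{l-1}},\qquad\mathbb E_\epsilon e^{\mu X_0}\le2(p+3)e^{\mu^2n\Lambda^2/2}.
$$
Jensen's inequality and optimization over $\mu$ give $\mathbb E_\epsilon X_L\le C\Lambda\sqrt{nd_0}$. One more application of (F4) accounts for the clipping.

**Step 4: products.** We have $4\bar h\bar h'=(\bar h+\bar h')^2-(\bar h-\bar h')^2$, and squaring is $4M$-Lipschitz on $[-2M,2M]$. Symmetrization, (F4), and Step 2 or Step 3 give
$$
\mathbb E\sup_{h,h'}|(P_n-P)(\bar h\bar h')|\le CMu\ell .
$$
By the bounded differences inequality, with probability at least $1-\delta/2$ the supremum exceeds its mean by at most $CM^2\sqrt{\log(2/\delta)/n}\le Cu\ell$. Combining this with Step 1 proves the lemma. ∎

## Appendix C. Proof of Theorem 3

Choose $\beta\in\{\pm1\}^s$ with $A_{k\cdot}\beta=\|A_{k\cdot}\|_1=1+\alpha$, where $\alpha>0$. Put
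$$
\tau=\beta^\top\Sigma_{SS}^{-1}x_S,\qquad v_0=\mathrm{Var}(\tau)=\beta^\top\Sigma_{SS}^{-1}\beta .
$$
Then $\mathrm{Cov}(\tau,y)=s$. Assumption 1(a),(b) holds with $K=s$, and we work on the event of Lemma 1 for $\mathcal G_0$. Since $1\in\mathcal G_0$, sample and population covariances on $\mathcal G_0$ differ by at most $C\varepsilon(d_0)$. Let $\nu$ be a sufficiently large multiple of $\varepsilon(d_0)$, with a factor depending only on the covariance of $(x_S,x_k)$. Assume $\lambda\le1$.

*Networks supported on $S$.* Let $w=\|W\|_1$, so that $f_\theta-f_\theta(0)\in w\mathcal G_0$. By (1), $|\partial_jf_\theta|\le\|W_{j\cdot}\|_1$ almost everywhere. Gaussian integration by parts gives $\mathrm{Cov}(\tau,f_\theta)=\beta^\top\mathbb E\nabla_Sf_\theta\le w$. Hence, for $\mu>0$,
$$
\begin{aligned}
\|y-f_\theta\|_n^2&\ge2\mu\,\mathrm{Cov}_n(\tau,y-f_\theta)-\mu^2\mathrm{Var}_n(\tau)\\
&\ge2\mu\big(s-\nu-(1+\nu)w\big)-\mu^2(v_0+\nu).
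\end{aligned}
$$
Taking $\mu=\lambda/(2+2\nu)$ cancels the penalty and gives
$$
F(\theta)\ge\lambda s-\lambda^2v_0/4-(s+2)\lambda\nu. \tag{15}
$$

*A better network.* Put $t=\lambda\alpha/2$ and consider the linear function
$$
\Big(\beta-\frac\lambda2\Sigma_{SS}^{-1}\beta-tA_{k\cdot}^\top\Big)^\top x_S+tx_k .
$$
For $\lambda\le\lambda_\Sigma$ small enough, its coefficients on $S$ have signs $\beta$. Its coefficient vector then has $\ell_1$ norm $s-\lambda v_0/2-t\alpha$. One chain of neurons with unit upper weights and a large first bias realizes this function on the sample, with $\|W\|_1$ equal to that norm.

Its residual is $\lambda\tau/2-t\xi_k$, whose sample mean square is at most $\lambda^2v_0/4+t^2+\lambda^2\nu$. Its objective value is therefore at most
$$
\lambda s-\lambda^2v_0/4-\lambda^2\alpha^2/4+\lambda^2\nu .
$$
This is smaller than (15) whenever $\lambda>4(s+3)\nu/\alpha^2$. So no global minimizer is supported on $S$. ∎

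## Appendix D. Proofs for gradient training

### Proof of Theorem 4

We apply the oracle comparison of [4] along the trajectory. Mark the quantities of the oracle run by $\circ$. They are independent of $(\xi_i)_{i\le n}$. Condition on that run. The sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$,
$$
|P_n[\xi_k\psi^\circ_{t,j}]|\le\sigma_t^\circ\sqrt{2\log(2pqT/\delta)/n}\qquad\text{for all }k\notin S,\ j\le q,\ t<T.
$$

Suppose that the runs agree up to time $t$ and that the inequality in (5) holds at time $t$. Then $\psi_t=\psi_t^\circ$, $\sigma_t=\sigma_t^\circ$, and $(G_t)_S=G_t^\circ$. For $k\notin S$, the identity $x_k=A_{k\cdot}x_S+\xi_k$ gives
$$
|(G_t)_{kj}|\le(1-\eta)\|G_t^\circ\|_{\max}+\frac{\eta\lambda}{2}\le\Big(1-\frac\eta2\Big)\lambda_t^\circ+\frac\eta2\lambda_t^\circ=\lambda_t^\circ .
$$
Here we used $1-\eta\le(1-\eta/2)^2$. If $A=0$ and $\lambda_t=\lambda$, the first term is absent and the same bound holds.

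It follows that $\lambda_t=\lambda_t^\circ$ and that (4) leaves every row outside $S$ at zero. All other updates are the same in both runs. Induction on $t$ completes the proof. ∎

### Proof of Theorem 5

We first study gradient descent, without a penalty, on the population risk $J(\theta)=\mathbb E(y-f_\theta(x_S))^2$. Here $\theta=(a,W,b)$ and $W\in\mathbb R^{s\times r}$. As in [14], we reduce success to the nonvanishing of a single function. The new ingredient is to treat the step sizes as variables of that function.

**Analyticity.** The function gelu is entire and satisfies $|\mathrm{gelu}(u)|\le C|u|e^{(\operatorname{Im}u)^2}$. Since $(x_S,y)$ is sub-Gaussian, $J$ extends holomorphically to a neighborhood of each real point.

Let $\omega$ collect the initial values of $(a,b)$ and all step sizes, which we now allow to be arbitrary real numbers. The iterate $\theta^{(s)}(\omega)$ is real analytic in $\omega$.

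**Almost every parameter is reachable.** For a target $\theta=(a,W,b)$, let $W^{[i]}$ be $W$ with the rows after the $i$-th set to zero. Define the analytic functions
$$
D_{ij}(\theta)=\frac{\partial J}{\partial W_{ij}}\big(a,W^{[i-1]},b\big).
$$
At $a=0$, the derivative of $D_{ij}$ with respect to $a_j$ is
$$
-2\,\mathbb E\Big[\chi_i\cdot\mathrm{gelu}'\Big(\sum_{k<i}W_{kj}x_k+b_j\Big)\Big].
$$
Suppose that this expression vanishes identically, and differentiate it repeatedly in $W$ at $W=0$. Since gelu is not a polynomial, $\chi_i$ is then orthogonal to every polynomial in $x_1,\dots,x_{i-1}$. Polynomials are dense in $L_2$ of a sub-Gaussian law, so $\chi_i=0$. This contradicts (6).

Hence, for almost every target $\theta$, all $D_{ij}(\theta)$ are nonzero. Start from $(a,0,b)$. At the $i$-th step, give entry $(i,j)$ the step size $-W_{ij}/D_{ij}(\theta)$ for each $j$, and set all other step sizes to zero. This step leads from $(a,W^{[i-1]},b)$ to $(a,W^{[i]},b)$. Thus $\theta^{(s)}(\omega)=\theta$ for some $\omega$.

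**Nonvanishing.** Let $\Pi(\theta)=\prod_{i,j}W_{ij}$. In the hypercube case, multiply $\Pi$ by the determinant of the $2^s\times2^s$ matrix $(\mathrm{gelu}(w_j^\top x+b_j))_{x,j}$. This determinant is not identically zero, because the differentiation argument above shows that no nonzero function on the cube is orthogonal to all gelu features.

Since almost every parameter is reachable, $\Pi(\theta^{(s)}(\omega))$ is an analytic function of $\omega$ that is not identically zero. Its zero set has Lebesgue measure zero. The algorithm draws $\omega$ from a law with a density, so $\Pi(\theta^{(s)}(\omega))\ne0$ almost surely.

**Finite samples.** The law of the oracle run does not depend on $p$. Its gradients converge to $\nabla J$ uniformly on compact sets, by the uniform law of large numbers. Also, $|\mathrm{soft}(u,\tau)-u|\le\tau$. By induction, its first $s$ iterates converge in probability to the population iterates as $n\to\infty$ and $\lambda\to0$ jointly. Likewise, each $\sigma_t^\circ$ converges in probability to a finite random variable.

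There are therefore $\lambda_0\in(0,1]$, $n_0$ and $B$, all independent of $p$, with the following property. For $\lambda\le\lambda_0$ and $n\ge n_0$, with probability at least $1-\delta/2$, the oracle run has $\max_{t<s}\sigma_t^\circ\le B$ and ends at a point where $\Pi\ne0$.

Apply Theorem 4 with $\eta=1$, $q=r$, $T=s$ and failure probability $\delta/2$. Condition (5) holds on this event once $n\ge8B^2\lambda^{-2}\log(4prs/\delta)$. The actual run then equals the oracle run, and $\Pi\ne0$ gives both conclusions. ∎

## Appendix E. Technical lemmas

We use the following known facts.

**(F1)** [18] The functions computed by a fixed ReLU architecture with $D\ge2$ parameters and $k$ layers have pseudo-dimension at most $CDk\log D$.

**(F2)** [19, Theorem 2.6.7] A class of $[-M,M]$-valued functions with pseudo-dimension at most $D$, where $D\ge1$, has a $\tau$-cover in $\|\cdot\|_n$ of size at most $(2+M/\tau)^{CD}$.

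**(F3)** (Dudley's chaining bound, stopped at scale $\tau_0$; see [19], [20].) Suppose that $0\in\mathcal F$ and $\|h\|_n\le\Lambda$ on $\mathcal F$. For $0<\tau_0\le\Lambda$,
$$
\mathrm{Rad}(\mathcal F)\le C\tau_0+\frac C{\sqrt n}\int_{\tau_0}^{\Lambda}\sqrt{\log\mathcal N(\tau)}\,d\tau .
$$

**(F4)** [20, Theorem 4.12 and (4.20)] Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Then $\mathrm{Rad}(\varphi\circ\mathcal F)\le2\,\mathrm{Rad}(\mathcal F)$. Moreover, for every convex increasing $\Psi$,
$$
\mathbb E_\epsilon\Psi\Big(\sup_{h\in\mathcal F}\sum_i\epsilon_i\varphi(h_i)\Big)\le\mathbb E_\epsilon\Psi\Big(\sup_{h\in\mathcal F}\sum_i\epsilon_ih_i\Big).
$$
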